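# Weighted networks can make almost all aspiration-driven players cooperate in every Prisoner's Dilemma, at modest aspiration and low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspiration-driven players change strategy when their payoff falls short of a fixed level. Under weak selection, this rule is known to favor defection in the Prisoner's Dilemma on every weighted network. We prove that strong selection can reverse the outcome almost completely, however small the gain from cooperation. For every Prisoner's Dilemma, and every common aspiration in an explicit range above the punishment payoff, we construct undirected weighted networks on which all but $(\log N)^{O(1)}$ of the $N$ players cooperate. This holds with stationary probability tending to one, provided the noise is below a level that depends on the network. For every aspiration between the punishment and the reward we also prove a dichotomy. Either such networks exist, or no player on any generic network cooperates with probability above an explicit constant smaller than one as the noise vanishes. The mechanism uses the discontinuous steady states of well-mixed groups as fast switches.

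## I. Introduction

Whether the structure of a population can sustain cooperation is a central question of evolutionary game theory. For players who imitate successful neighbors the answer is positive [1], and strong pairwise ties are especially helpful [2]. Experiments with humans have given mixed results [3,4]. This has directed attention to rules in which a player compares her payoff only with her own aspiration.

For these rules, weak selection is well understood. The condition for a strategy to prevail was first shown to be the same in well-mixed and regular populations [5]. Zhou, Wu, Du and Wang [6] then proved that the risk-dominant strategy prevails on every undirected weighted network. In the Prisoner's Dilemma this strategy is defection.

Beyond weak selection, networks have been studied mainly by pair approximation [7] and by simulation of related rules, with differing conclusions about the role of topology [8–10]. Aspiration dynamics can give more than one half cooperation in well-mixed public goods games with heterogeneous players [11].

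Aguilar-Janita, Khalil, Leyva and Sendiña-Nadal [12] analyzed the well-mixed model for all two-strategy games and noise levels. At zero noise they found absorbing *states of satisfaction*. They also found *discontinuous states*, in which the cooperation density is pinned at a satisfaction threshold. They proposed this analysis as a baseline for understanding network reciprocity.

Here we ask how far a network can move the long-run outcome from that baseline. We work in the class of networks of Ref. [6], with one rule and one aspiration shared by all players. We show that no Prisoner's Dilemma is too severe: for suitable aspirations and small noise, a polylogarithmic minority can keep everybody else cooperating.

The proof borrows several classical ideas. These are kinetic constraints along a chain, as in the East model [13], reliable computation through redundancy [14], addressing by sets with small intersections [15], and the rotor walk [16]. The network as a whole acts like a Maxwell demon.

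Section II defines the model and states the results. Section III develops the theory at zero effective temperature. Section IV shows that one sufficiently cooperative player is enough to build an almost fully cooperative population, and Sec. V constructs such a player. Section VI treats the donation game, and Sec. VII concludes.

## II. Model definition

A *network* is a finite connected graph without loops and with symmetric weights $w_{uv}\ge0$. The *strength* of player $v$ is $W_v=\sum_u w_{uv}$, and the *influence* of $u$ on $v$ is $w_{uv}/W_v$. We write $\eta_v=1$ if $v$ cooperates (C) and $\eta_v=0$ if she defects (D), and we put $x_v=\sum_u w_{uv}\eta_u/W_v$.

The game is a Prisoner's Dilemma with payoffs $T>R>P>S$. The average payoffs of a cooperator and of a defector are
$$g_c(x)=Rx+S(1-x),\qquad g_d(x)=Tx+P(1-x).$$
A player using strategy $r\in\{c,d\}$ switches at rate
$$f_r(x)=\frac1{1+\exp[s_r(x)/\theta]},\qquad s_r(x)=\frac{g_r(x)-m}{M_r}.\tag{1}$$
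Here $m$ is the aspiration and $\theta$ is the effective temperature. We allow both the usual choice $M_c=M_d=1$ and the normalization of Ref. [12],
$$M_c=\max(|R-m|,|S-m|),\qquad M_d=\max(|T-m|,|P-m|).\tag{2}$$
For $\theta>0$ there is a unique stationary law $\pi_\theta$.

We assume $P<m<R$; lower and higher aspirations are discussed in Appendix B. Defectors are satisfied when $x>\alpha$ and cooperators when $x>\gamma$, where
$$\alpha=\frac{m-P}{T-P},\qquad \gamma=\frac{m-S}{R-S},\qquad 0<\alpha<\gamma<1 .$$
In the reduced parameters of Ref. [12], $\alpha=1/(1+\tau)$ and $\gamma=\sigma/(\sigma-1)$.

A network is *generic* if $x_v$ never equals $\alpha$ or $\gamma$. Almost all weights are generic. Our constructions use only strict inequalities, so a sufficiently small perturbation makes them generic without affecting the proofs.

We say that **cooperation can take over** if there are constants $C,\kappa>0$ with the following property. For every large $N$ there are a generic network on $N$ players, a set $V_*$ of at least $N-(\log N)^C$ players, and $\theta_0>0$ such that
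$$\pi_\theta(\text{every player in }V_*\text{ cooperates})\ge1-e^{-\kappa(\log N)^2}\qquad\text{for all }0<\theta<\theta_0 .$$

**Theorem 1.** *Let $T>R>P>S$ and $P<m<R$. Cooperation can take over if*
$$\gamma<\max\{1-\alpha/2,\ 2\alpha\}.\tag{3}$$
*In particular, for every Prisoner's Dilemma it can take over for all $m$ in a nonempty interval $(P,m_*)$.*

The last assertion follows because, as $m\downarrow P$, we have $\alpha\to0$ and $\gamma\to(P-S)/(R-S)<1$.

**Theorem 2.** *Let $T>R>P>S$ and $P<m<R$. Exactly one of the following holds.*

1. *Cooperation can take over.*
2. *Every player $v$ of every generic network satisfies*
$$\limsup_{\theta\to0}\pi_\theta(\eta_v=1)\le p_c:=\frac{\alpha}{1+\alpha-\gamma}<1 .$$

Below, $C$ and $\kappa$ denote positive constants that do not depend on the population size.

## III. Theory for zero effective temperature

On a generic network at $\theta=0$, each player has an independent Poisson clock of rate one. At a ring she switches exactly when she is dissatisfied. We call a player *free* if $x<\alpha$, *blocked* if $x>\alpha$, and *held* if $x>\gamma$. A free player switches at every ring. A blocked player cannot start to cooperate, and a held player cannot switch at all.

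### A. States of satisfaction

The dynamics at $\theta=0$ may have many closed classes, so we first identify those selected by small noise. Let $\Omega$ be the set of configurations reachable from full defection.

**Lemma 1.** *On a generic network, $\Omega$ is a closed communicating class. Let $\pi_0$ be its stationary law. Then $\pi_\theta\to\pi_0$ as $\theta\to0$, with one possible exception: under normalization (2) with $\gamma\le1/2$, limit points may be mixtures of $\pi_0$ and the point mass at full cooperation.*

*Proof.* In a configuration reached from full defection, order the cooperators by the time of their last switch. Remove them in reverse order. Each has $x<\alpha<\gamma$ when her turn comes, so she can defect. Hence $\Omega$ is a closed communicating class.

In any other closed class, let dissatisfied cooperators defect until none is left. This produces a configuration whose set $U$ of cooperators is nonempty and has $y:=\min_{v\in U}x_v>\gamma$.

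Consider the event that all members of $U$ cooperate. Under $\pi_\theta$, the flow out of this event is at least $\pi_\theta(U)f_c(y)$. The flow into it is at most $Nf_d(y)$, because the last member of $U$ to join has $x\ge y$. Therefore
$$\pi_\theta(U)\le Nf_d(y)/f_c(y),\tag{4}$$
which tends to zero if $s_d(y)>s_c(y)$. Limit points of $\pi_\theta$ are stationary at $\theta=0$, so they then give no mass to the class of $U$.

For $M_c=M_d=1$ we always have $s_d>s_c$. Under (2), the functions $s_c,s_d$ are affine, $s_d(\gamma)>0=s_c(\gamma)$, and
$$s_d(1)=\min\Big\{1,\frac{1-\alpha}{\alpha}\Big\}\ge\min\Big\{1,\frac{1-\gamma}{\gamma}\Big\}=s_c(1).$$
Thus $s_d(y)>s_c(y)$ unless $y=1$ and $\gamma\le1/2$. By connectedness, $y=1$ means full cooperation. ∎

From now on $\theta=0$.

### B. Ladders

We temporarily allow *stubs*. A $p$-stub is an edge to a fictitious neighbor whose value of $\eta$ is the constant $p$. Stubs will be replaced by ordinary players in Sec. IV.

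Fix $p\in(p_c,1]$. The inequality $p>p_c$ is equivalent to $\gamma-\alpha<1-\alpha/p$. We can therefore choose $h>0$ and $0<\varepsilon<\alpha$ with
$$\alpha+3\varepsilon<\gamma<\alpha+h-\varepsilon,\qquad(1-h-3\varepsilon)p>\alpha .\tag{5}$$
Suppose the real neighbors of a player have total influence at most $h+3\varepsilon$. By dividing the rest of her strength between a $p$-stub and a $0$-stub, we can add to her $x$ any constant *baseline* in $[0,\alpha]$.

A *ladder* consists of rungs $v_1,\dots,v_k$ and cliques $Q_1,\dots,Q_k$, each of $q^2$ players. Let $n_i$ be the number of cooperators in $Q_i$, and put $d=\varepsilon/q^2$. We choose influences and baselines so that
$$x_{v_i}=\alpha+d\,(n_i-q+\tfrac12)+h\,\eta_{v_{i+1}}+e_i,\qquad 0\le e_i<d/2 .\tag{6}$$
Here $\eta_{v_{k+1}}=0$, and $e_i$ collects all remaining influences.

Each clique reads a condition $Y\ge A$. The threshold $A$ is a positive integer, and $Y=\sum_j a_j\eta_{u_j}$ for some input players $u_j$ and integers $a_j\ge0$. For $Q_i$ with $i\ge2$, the condition is $\eta_{v_{i-1}}\ge1$. For $Q_1$ the inputs lie outside the ladder, and we call the ladder *enabled* when this condition holds.

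A member of $Q_i$ with $n'$ cooperating clique mates has
$$x=\alpha+d\,(n'-q+1)+\iota\,(Y-A+\tfrac12)+\iota'\eta_{v_i},\qquad \iota\Big(A+\sum_ja_j\Big)<\iota'<\frac d2,\tag{7}$$
where $\iota,\iota'>0$ may depend on $i$.

These influences can be realized by symmetric weights. Take $W_{v_1}\ll\dots\ll W_{v_k}$, and give the clique members still larger strengths. Then $v_{i-1}$ has negligible influence on $v_i$, and $\iota'$ is small. Choose $\iota$ last. The edges to the inputs can thus be made **arbitrarily light**, whatever the strength of the ladder.

Equations (5)–(7) give the following rules.

- If $v_{i+1}$ cooperates, then $v_i$ is held. Otherwise $v_i$ is not held, and she is free exactly when $n_i\le q-1$.
- Clique members are never held. A defector in $Q_i$ is free exactly when $n_i<c_i$. The cap $c_i$ equals $q-1$ if the condition of $Q_i$ holds or $v_i$ cooperates, and equals $q$ otherwise.

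Each clique is a well-mixed group in a discontinuous state. It stays at its cap, and follows a change of the cap in a time of order $1/q$.

**Lemma 2.** *For every $\delta>0$ there are $k$ and $q$ with the following property. A permanently enabled ladder has a unique stationary law, in which $v_1$ cooperates with probability above $1-\delta$. A permanently disabled ladder has a unique stationary law, in which this probability is below $\delta$.*

*Proof.* From any state, all players can defect, the rungs doing so in the order $v_k,\dots,v_1$. Hence the stationary law is unique, and it satisfies $n_i\le q$.

The event $n_i>c_i$ is entered only when the cap changes, which happens at rate at most $2$. It is left at rate at least $q$. Its stationary probability is therefore at most $2/q$.

When $n_i<c_i$, members of $Q_i$ start cooperating at total rate at least $q^2-q$. They always stop at total rate at most $q$. Balance of these flows bounds the probability of $n_i<c_i$ by $1/(q-1)$.

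Thus $n_i=c_i$ for all $i$ with probability $1-O(k/q)$. Let $q\to\infty$ with $k$ fixed. Every limit of the law of the rungs satisfies the balance equations of the following chain:

- $v_i$ starts cooperating at rate one if $v_{i-1}$ cooperates and $v_{i+1}$ defects;
- $v_i$ stops cooperating at rate one if $v_{i+1}$ defects.

For $i=1$, "$v_0$ cooperates" means that the ladder is enabled.

In the disabled case, the only closed class is full defection. In the enabled case, the only closed class consists of the sets $\{v_1,\dots,v_j\}$ with $0\le j\le k$. On this class $j$ performs a symmetric random walk, so its stationary law is uniform. Hence $v_1$ cooperates with probability $k/(k+1)$. Choose $k$ large and then $q$ large. ∎

The first rung therefore behaves as an almost perfect conditional cooperator, although she follows the same rule as everybody else.

### C. Gates

Fix $k$ and $q$ from Lemma 2 with $\delta=\varepsilon/50$. A *gate* has an *output* player $o$ and $L$ ladders. The output has baseline $\alpha-\varepsilon/4$, and each first rung has influence $h/L$ on her. We use three kinds of gates, each with a *target* in $\{0,1\}$.

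**Threshold gate.** The target is $1$ exactly when $Y\ge A$. The ladders are enabled when $o$ cooperates and the target is $1$. This is again a threshold condition, namely $Y+B\eta_o\ge A+B$ with $B>\sum_ja_j$. The gate also has $L$ *sentinels*, each with influence $\varepsilon/L$ on $o$. A sentinel obeys (7) with $q=1$ and with $o$ in place of $v_i$. She is never held, and she is free exactly when $o$ defects and the target is $0$.

**Negation gate.** The target is $1-\eta_u$ for an input player $u$. The ladders are enabled when $o$ cooperates. The input has influence $\varepsilon$ on $o$ and on each first rung. When $u$ cooperates she blocks the first rungs, but does not by herself hold them. We require $u$ to be much stronger than the gate, so that these edges have negligible influence on her.

**Constant gate.** This is a negation gate without an input. Its target is $1$.

All other edges at $o$ have total influence below $\varepsilon/20$. We scale each ladder by $1/L$. The total strength of a gate and the influences inside its ladders then do not depend on $L$.

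Given $t_*>0$, a *reset* is a stretch of time in which the clock of $o$ is silent for $t_*$, rings, and is silent for another $t_*$.

**Lemma 3.** *There are $t_*,C,\kappa>0$, independent of $L$ and of the inputs, such that the following holds on $[0,H]$ for $H\ge1$. It holds from any initial state, except with probability $CHe^{-\kappa L}$.*

1. *If the target is constant on an interval containing a reset, then the output equals the target from the end of the reset to the end of the interval.*
2. *Every interval of length $L$ contains a reset.*

*Proof.* Clamp the output and the target. The ladders and sentinels are then independent finite Markov chains with fixed rates.

In the long run, a first rung cooperates with probability above $1-\delta$ if both output and target are $1$. Otherwise this probability is below $\delta$. This follows from Lemma 2 and the fact that a permanently blocked first rung eventually defects for good. A sentinel cooperates with limiting probability $1/2$ if free, and $0$ otherwise.

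Choose $t_*$ so that, from any state, these probabilities are within $\delta/2$ of their limits after time $t_*-1$. The averages over the $L$ copies are then within $\delta$ of the limits throughout $[t_*-1,t_*]$, except with probability $Ce^{-\kappa L}$. To see this, apply Hoeffding's inequality on a fixed fine grid of times, and a Poisson tail bound to the number of rings between grid points.

Apply this estimate to the clamped system started at each integer time. It agrees with the real system until the output or the target changes. Outside an event of probability $CHe^{-\kappa L}$, we obtain the following whenever both have been constant for the last $t_*$:

| Target | Output | Bound on $x_o$ |
|---|---|---|
| 1 | D | $x_o\le\alpha-\varepsilon/4+2\delta+\varepsilon/20<\alpha$ |
| 1 | C | $x_o\ge\alpha-\varepsilon/4+h-2\delta>\gamma$ |
| 0 | C | $x_o\le\alpha+2\varepsilon<\gamma$ |
| 0 | D | $x_o\ge\alpha-\varepsilon/4+\varepsilon(1/2-2\delta)>\alpha$ |

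Thus a wrong output is corrected at the ring of a reset. An output that has been correct for a time $t_*$ stays correct while the target is unchanged. This proves 1.

Disjoint intervals of length $2t_*+1$ contain resets independently, each with probability bounded below. This proves 2. ∎

## IV. From one cooperator to a large population

**Proposition.** *Suppose that a player of some generic network cooperates under $\pi_0$ with probability $p>p_c$. Then cooperation can take over.*

We call this network the *seed*. For large $N$ set
$$\ell=\lceil\log_2N\rceil,\qquad K=\ell^2,\qquad L=\ell^3,\qquad H=\exp(\ell^{5/2}).$$
We build a network with $n$ *workers* and $\ell^{O(1)}$ other players. We will show that, from any state of $\Omega$, all workers cooperate at time $H$ except with probability $e^{-\kappa\ell^2}$.

### A. Replacing the stubs

Choose a large generic complete graph with equal weights. In its class $\Omega$ the cooperation density is at most $\alpha+o(1)$. Its players therefore cooperate with some stationary probability $\lambda<\gamma$.

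Take $L$ copies of this graph and $L$ copies of the seed. Mark one player in each copy, using the given player in the seeds. All further edges at these copies will be so light that they change no decision inside them. This is possible by genericity. The copies then evolve independently, each in its own class $\Omega$.

By the concentration argument of Lemma 3, after a bounded time the two averages over marked players stay within any fixed tolerance of $\lambda$ and $p$. This holds up to time $H$, except with probability $CHe^{-\kappa L}$.

Since $p>p_c>\alpha$ and $\lambda<\gamma$, some convex combination of $p$ and $\lambda$ lies in $(\alpha,\gamma)$. Join a player $z$ to the marked players in these proportions. After the bounded transient, she is blocked and not held. She defects from her next ring on, so she can replace $0$-stubs.

Next build a constant gate with $p$-stubs and $0$-stubs. Replace each $p$-stub by equal edges to the $L$ marked seed players. The margins in this gate do not depend on $L$, so a small fixed tolerance suffices for Lemma 3 to apply.

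Hence, from time $CL$ up to time $H$, the output of this gate cooperates and $z$ defects, except with probability $CHe^{-\kappa L}$. These two players serve as exact $1$-stubs and $0$-stubs for the rest of the construction. Each stage is made much weaker than the preceding one, so that its influence on that stage is negligible.

### B. The circuit

Number the workers $1,\dots,n$, with $n<N$, and let $X$ be the number who cooperate. The network will carry out the following rule:

> While $X<n$, switch the strategy of worker $X+1$.

**Lemma 4.** *From any configuration, this rule reaches $X=n$ within $3n^2$ steps.*

*Proof.* The pointer $X+1$ moves right after a switch to C and left after a switch to D. Successive departures from any site thus alternate in direction, as in a rotor walk [16].

Let $r_i$ and $l_i$ count the right and left departures from site $i$ up to any given step. Then $r_n\le1$ and $l_i\le r_i+1$. Crossings of an edge also alternate, so $r_{i-1}\le l_i+1$. Hence $r_i\le2(n-i)+1$, and the number of steps is at most $\sum_i(2r_i+1)\le3n^2$. ∎

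To address the workers, let $r=\lceil2\ell/(1-\gamma)\rceil$. A *line* is a pair $(\nu,a)$, where $\nu$ is one of the first $r$ primes and $a$ is a residue modulo $\nu$. Worker $i$ has the address
$$I_i=\{(\nu,\ i\bmod\nu)\}_\nu ,$$
which consists of $r$ lines. A nonzero integer smaller than $N$ in absolute value has at most $\ell$ prime divisors. Distinct addresses therefore share at most $\ell$ lines.

We also use $K$ *coins* and a *pulse* player $y$. The coins have baseline zero and negligible influences, so they are always free. The pulse player has baseline $\alpha-\varepsilon/(2K)$, and each coin has influence $\varepsilon/K$ on her. She is never held, and she is free exactly when all coins defect.

The gates form an acyclic circuit with four parts.

1. The first part computes the binary digits $b_j$ of $X$, starting from the most significant. Threshold and negation gates suffice, because
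$$b_j=1\iff X+\sum_{i>j}2^i(1-b_i)\ge2^j+\sum_{i>j}2^i .$$
2. For each line, a Boolean circuit computes from these digits whether $X<n$ and the line belongs to $I_{X+1}$. Elementary arithmetic needs $\ell^{O(1)}$ gates.
3. Each resulting bit passes through a *delay chain* of $4L$ threshold gates, each copying the previous one.
4. For each line, an AND gate combines the end of its chain with $y$, and a negation gate follows. The output of this negation gate is the *holder* of the line.

Worker $i$ receives equal influences from the $r$ holders of $I_i$. Her other edges have total influence below $\min\{\alpha,(1-\gamma)/2\}$. The choice of $r$ gives two properties.

- If all holders of $I_i$ defect, then worker $i$ is free.
- If all holders outside $I_i$ cooperate, then every other worker is held.

The weights can be chosen consistently. Make each gate much weaker than the gates preceding it, and make the workers weaker still. The only feedback from the workers passes through inputs of threshold gates. Those edges can be arbitrarily light, and we choose them last.

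The number of non-workers is at most $\ell^{C}$, uniformly in $n<N$. We take $n=N-\lceil\ell^C\rceil$ and attach any missing players by negligible edges.

### C. Relaxation to cooperation

We exclude the exceptional events of Sec. IV A and of Lemma 3 for all gates. Their total probability is at most $\ell^CHe^{-\kappa L}$.

Let $D$ be the depth of the circuit and put $\Delta=(D+4)L$. Call the system *settled* if $y$ defects and the target of every gate has been constant for a time $L$. In a settled system all holders cooperate. No worker or gate output then changes until $y$ starts cooperating.

Start from any state in which the stubs are working. At each time $t\ge1$, all coins defect with probability at most $[(1+e^{-2})/2]^K<0.6^K$. Hence, except with probability $\Delta\,0.6^K+e^{1-L}$,
$$y\text{ does not start cooperating in }[1,\Delta],\text{ and defects throughout }[L,\Delta].\tag{8}$$
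Under (8), Lemma 3 shows that all holders cooperate from time $3L$ on. The workers are then held. The gates become correct layer by layer, and the system is settled at time $\Delta$. In particular, it settles a first time.

A *cycle* starts when $y$ begins to cooperate in a settled system, and lasts for a time $\Delta$. The mean wait for the next cycle is at most $CK2^K$. Indeed, at any time at least $K$ after a given state, all coins defect with probability at least $\kappa2^{-K}$, independently of the clock of $y$.

Consider a cycle that starts with $X=i-1<n$, and measure time from its start.

*Only worker $i$ can change.* A gate in a delay chain can change only after its predecessor has changed, and only at a ring of its output's clock. Crossing a chain thus takes at least a sum of $4L$ independent unit exponentials. Except with probability $\ell^Ce^{-\kappa L}$, no chain end changes before time $L$. After time $L$, the player $y$ defects by (8). The AND gates of the lines outside $I_i$ therefore have target $0$ throughout the cycle. Their holders keep cooperating, so all other workers stay held.

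*Worker $i$ has a fair chance of changing.* Consider the following event, which depends only on clocks.

- In $(0,4\ell+2]$, the clock of worker $i$ rings exactly once, during $[2\ell,2\ell+1]$.
- In the same period, the clock of $y$ rings exactly once, during $[2\ell+1,2\ell+2]$.
- Each of the $2r$ final gates belonging to $I_i$ has a reset in each of $[0,\ell]$, $[\ell,2\ell]$, $[2\ell+2,3\ell+2]$ and $[3\ell+2,4\ell+2]$.

Given the past, this event has probability at least $e^{-C\ell}$. On it, Lemma 3 and (8) give the following sequence. The holders of $I_i$ defect by time $2\ell$. Worker $i$ switches, and then $y$ defects. The holders cooperate again by time $4\ell+2$ and remain so for the rest of the cycle. Thus worker $i$ switches exactly once.

Each cycle therefore either leaves the workers unchanged or performs one step of the rule in Lemma 4. Consider $J=\lceil\exp(\ell^{3/2})\rceil$ cycles, stopping earlier if one ends with $X=n$. Three things can go wrong.

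- Condition (8) or the delay estimate fails in some cycle. This has probability at most $J(\Delta\,0.6^K+\ell^Ce^{-\kappa L})$.
- All $J$ cycles are used and the clock event occurs fewer than $3n^2$ times. By a binomial tail bound, this has probability at most $\exp(-\kappa Je^{-C\ell})$.
- The cycles do not finish by time $H$. By Markov's inequality, this has probability at most $CJ(K2^K+\Delta)/H$.

All exceptional probabilities together are at most $e^{-\kappa\ell^2}$. Outside these events, Lemma 4 shows that the system is settled with $X=n$ before time $H$. Every delay chain then carries $0$. Later pulses have no effect, and all workers cooperate up to time $H$.

Starting the process from $\pi_0$, we conclude that all workers cooperate with $\pi_0$-probability at least $1-e^{-\kappa\ell^2}$. Lemma 1 transfers this to all sufficiently small $\theta$, with a smaller $\kappa$. Any additional mass at full cooperation only helps. This proves the Proposition. ∎

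## V. Passing the critical level

It remains to find a seed under condition (3). Appendix A does so when $\gamma<2\alpha$, which includes every case with $\alpha\ge1/2$. Here we assume $\alpha<1/2$ and $\gamma<1-\alpha/2$. The second inequality is equivalent to $p_c<2/3$.

First consider a large generic star with equal weights. In $\Omega$, the leaves are free when the center defects and held when she cooperates. The center can cooperate only while fewer than a fraction $\alpha$ of the leaves do, and she is then free. All rates on $\Omega$ are symmetric, so $\pi_0$ is uniform. Since $\alpha<1/2$, the probability that the center cooperates tends to zero as the star grows. A leaf thus cooperates with a probability $p$ close to $1/2$, and we may assume $p>\alpha$.

A ladder with one rung does not use the influence $h$. It can therefore be built with $p$-stubs as soon as $p>\alpha$, by taking $\varepsilon$ small.

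Add a much weaker player $v_0$ and make her the only input of this ladder. Let $v_1$ have influence greater than $\max\{\gamma,1-\alpha\}$ on her. Then $v_0$ is held when $v_1$ cooperates, and free otherwise.

The proof of Lemma 2 applies to this system. As $q\to\infty$, the stationary law of $(v_0,v_1)$ tends to the uniform law on DD, CD and CC. Hence $v_0$ cooperates with probability tending to $2/3$. Fix $q$ so that this probability exceeds $p_c$.

Finally, replace the stubs as in Sec. IV A, using $L$ copies of the star and the player $z$. As $L\to\infty$, the replacements are accurate with stationary probability tending to one. Every limit of the joint law of $v_0$ and the ladder therefore solves the balance equations of the system with stubs, whose solution is unique. For large $L$ we obtain a seed.

*Proof of Theorem 1.* In both cases of (3) a seed exists, and the Proposition applies. ∎

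*Proof of Theorem 2.* The two alternatives exclude each other because $p_c<1$. If $\gamma\le1/2$, then (3) holds and the first alternative follows. If $\gamma>1/2$, Lemma 1 gives $\pi_\theta\to\pi_0$ on every generic network. A network violating the second alternative is then a seed, and the Proposition gives the first. ∎

## VI. The donation game

Let a cooperator pay a cost $c$ to give a benefit $b>c$, so that $(R,S,T,P)=(b-c,-c,b,0)$. Then $\alpha=m/b$ and $\gamma=(m+c)/b$. For $0<m<b-c$, condition (3) becomes
$$m<\tfrac23(b-c)\qquad\text{or}\qquad m>c .$$
Thus any ratio $b/c>1$ allows cooperation to take over throughout the lowest two thirds of this range of aspirations. If $b/c>5/2$, the whole range is covered.

The Prisoner's Dilemma studied in Ref. [12] has $b=3/2$ and $c=1/2$, so Theorem 1 applies to every $m\in(0,1)$. For comparison, on the complete graph the number of cooperators under $\pi_0$ is a fair binomial variable truncated at $\alpha N+O(1)$. Its density tends to $\min\{\alpha,1/2\}$. At $m=0.15$, for example, the well-mixed density is $0.1$, whereas on our networks it tends to one.

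## VII. Conclusions

The independence of aspiration dynamics from population structure, known under weak selection, fails under strong selection for every Prisoner's Dilemma. For aspirations satisfying (3), the same network favors defection at high noise [6] (with $M_c=M_d=1$) and has only polylogarithmically many defectors at low noise. No imitation, memory or difference between the players' rules is needed.

The two kinds of states found in Ref. [12] play different roles. Groups of cooperators who satisfy one another do not survive the limit of small noise, apart from the exception in Lemma 1. Cooperation is maintained instead by a small group that keeps switching. Discontinuous states let this group react faster than any single player.

These are existence results. The networks are engineered, their weights span many orders of magnitude, and the admissible noise depends on the network. We make no claim about lattices or typical social networks. We also leave open which alternative of Theorem 2 holds when (3) fails, and whether a bounded number of defectors can suffice.

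## Appendix A: A seed for $\gamma<2\alpha$

We show that a player can cooperate with probability arbitrarily close to one. Since $\gamma<2\alpha$, there are numbers with
$$0<a_-<a_+<\alpha,\qquad \gamma<a_++a_-<1 .$$

*Construction.* Take a path $u_0,\dots,u_g$. For $j<g$, let $u_{j+1}$ have influence $a_+$ on $u_j$. For $1\le j<g$, let $u_{j-1}$ have influence $a_-$ on $u_j$. Symmetry of the weights gives $W_{u_j}=(a_+/a_-)^jW_{u_0}$ for $j<g$.

Attach to $u_0$ the first rungs of $L$ ladders, with equal influences summing to $a_-$. These ladders use $1$-stubs and $0$-stubs, and are enabled when $u_0$ cooperates. Their input edges have negligible influence on $u_0$. Choose $\delta$ in Lemma 2 so that $a_++2\delta<\alpha$ and $a_++a_--2\delta>\gamma$. The remaining strength of $u_0,\dots,u_{g-1}$ goes to $0$-stubs.

The total strength of the ladders is $O(W_{u_0})$, independently of $L$ and $g$. Replace all their $1$-stubs by edges to $u_g$. For large $g$, the influence of $u_{g-1}$ on $u_g$ then exceeds $\max\{\gamma,1-\alpha\}$.

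Replace all $0$-stubs by edges to one player $z$, with total influence $\phi$ on her. The remaining influence $1-\phi$ comes from $L$ strong copies of the complete graph of Sec. IV A. Choose $\phi\in(0,1)$ with
$$\alpha<\phi+(1-\phi)\lambda<\gamma .$$
For large $g$, almost all of the influence $\phi$ comes from the path. Fix such a $g$, and let $L\to\infty$.

*Dynamics.* The following statements hold on bounded time intervals after a bounded transient, with probability tending to one, by the concentration argument of Lemma 3. The player $z$ is never held, and she is blocked when the whole path cooperates.

Call a state *good* if the whole path cooperates and $z$ defects. From any state of $\Omega$, prescribe the clocks of these $g+2$ players as follows.

1. Let $z$ defect.
2. If the whole path cooperates, go to step 4. Otherwise, note that the path neighbors of a defecting $u_j$ are free, and let the whole path defect.
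3. Let $u_g,u_{g-1},\dots,u_1$ start cooperating in this order. Each is free at her turn. Wait until the disabled ladders have relaxed. Then $u_0$ is free; let her cooperate.
4. Keep these clocks silent until the enabled ladders have relaxed.

This takes at most a fixed time $t_0$ and has probability at least some $\kappa>0$, both independent of $L$. Afterwards the whole path is held and $z$ is blocked. For any fixed $t_1$, the state then remains good until time $t_0+t_1$ with probability tending to one.

In the stationary process, let $E_t$ be the event that the state is not good at time $t$ but is good throughout $[t+t_0,t+t_0+t_1]$. The times $t\in[0,t_1]$ at which $E_t$ occurs lie in an interval of length $t_0$. Hence, for large $L$,
$$\frac\kappa2\,\pi_0(\text{not good})\le\Pr(E_0)\le\frac{t_0}{t_1}.$$
Since $t_1$ is arbitrary, $\pi_0(\text{good})\to1$ as $L\to\infty$. ∎

## Appendix B: Other values of the aspiration

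If $m>R$, cooperators are always dissatisfied. At $\theta=0$ they switch at rate one, while defectors switch at rate at most one. Balance of these flows shows that each player cooperates with probability at most $1/2$ under any limit point of $\pi_\theta$.

If $m<P$, full defection is absorbing at $\theta=0$. For $M_c=M_d=1$, inequality (4) excludes every other closed class on a generic network, so $\pi_\theta$ concentrates on full defection as $\theta\to0$.

For the usual normalization, cooperation therefore cannot take over when $m$ lies outside $[P,R]$.
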